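# Exact Rejection of Bounded Unknown Inputs by Measurement Feedback – Solvability and Optimal Noise Exponent for Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

## Summary

A stabilizable and detectable linear time-invariant plant is driven by a measurable unknown input with a known bound. A controller is called robustly exact if it keeps the state and the control bounded and drives a regulated output to zero whenever the noise in the state and measurement equations vanishes asymptotically. This paper gives a necessary and sufficient algebraic condition for the existence of such a controller among all deterministic causal controllers. No assumption on invertibility, relative degree or the location of zeros is made. If the condition holds, one finite-dimensional controller achieves an asymptotic error of order $\varepsilon^\alpha$ at every noise level $\varepsilon\le1$, without knowing $\varepsilon$. The exponent $\alpha$ is explicit and, if the regulated output depends on the state, no controller can improve it. The design combines sliding modes for the infinite zeros with an event-triggered exact integrator for the zeros on the imaginary axis.

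## 1 Introduction

A main purpose of unknown input observers is to cancel the effect of a disturbance on a regulated output. The estimation part of this task is well developed. Hautus [1] characterized the existence of linear observers. Tranninger, Niederwieser, Seeber and Horn [2] used the special coordinate basis to unify linear, sliding mode and bi-homogeneous designs for strongly detectable systems. More recently, Darouach [3] gave rank tests for strong functional detectability, and Seeber and Haimovich [4] constructed exact differentiators of arbitrary order with optimal worst-case error. The outlook of [2] asks about performance in a control loop, measurement noise and model uncertainty.

For linear controllers, the closed-loop problem is classical. Exact disturbance decoupling by measurement feedback with internal stability is solved in [5, 6]; see also [7]. Almost disturbance decoupling, in which the closed-loop gain is only made arbitrarily small, is treated in [8, 9, 10] and, with zeros on the imaginary axis, in [11].

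Sliding mode controllers reject bounded disturbances exactly in cases where linear controllers cannot [12, 13, 14]. These designs give sufficient conditions and rely on structure such as strong observability or a vector relative degree. It appears not to have been known which plants admit exact rejection when every causal controller is allowed, or what accuracy such plants permit under noise.

This paper answers both questions for stabilizable and detectable plants, with exactness required to survive vanishing noise in the state and measurement equations. The answer distinguishes three kinds of zeros of the channel from the disturbance to the measurement.

- **Zeros in the open right half-plane** restrict nonlinear controllers exactly as they restrict linear ones.
- **Infinite zeros** impose no restriction beyond a condition on the direct feedthrough.
- **Zeros on the imaginary axis** impose a first-order condition, whatever their multiplicity: the compensating control must not respond to a sinusoidal disturbance that the sensors cannot see.

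The third item has two consequences. Some plants admit robustly exact rejection although the required control is not a strongly detectable functional. Other plants admit none, although linear controllers achieve an arbitrarily small gain with uniformly bounded control effort. Hence neither strong detectability nor the limit of linear designs gives the correct criterion.

For solvable plants, the optimal exponent of the noise level is determined and is attained by a single finite-dimensional hybrid controller. The same upper bound holds for small errors in the plant matrices. All accuracy statements are asymptotic in time and hold up to a plant-dependent constant.

The observer-based controller parametrization and the stable Smith form are standard [15]. The sliding mode block is Levant's [16, 17], and the lower bound uses the usual argument with indistinguishable signals, as in [4]. The new ingredients are a necessity proof that assumes no regularity of the controller and an exact integrator, which is a low-frequency counterpart of Levant's differentiator.

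Section 2 states the problem and Section 3 collects the tools. Section 4 presents the main theorems and proves the impossibility statements. Section 5 constructs the controller, Section 6 gives examples and Section 7 concludes. One auxiliary lemma is proved in the Appendix.

**Notation.** Signals are measurable, locally essentially bounded functions on $[0,\infty)$. They are identified when equal almost everywhere, and extended by zero when shifted. The maximum norm is $|\cdot|$, and
$$\|f\|=\operatorname*{ess\,sup}_{t\ge0}|f(t)|,\qquad \|f\|_{\rm a}=\lim_{t_0\to\infty}\operatorname*{ess\,sup}_{t\ge t_0}|f(t)|.$$
The ring of proper stable real rational functions is $\mathcal S$, and $\mathcal S_{\mathbb C}$ is its complex version. Matrices over these rings act on signals by convolution, and are bounded with respect to both $\|\cdot\|$ and $\|\cdot\|_{\rm a}$.

Let $\Omega=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ and $\Gamma=\mathrm i\mathbb R\cup\{\infty\}$. The order of vanishing at $p\in\Omega$ is $\operatorname{ord}_p$. At infinity it is the relative degree, for a vector it is the minimum over the entries, and $\operatorname{ord}_p0=\infty$. Further, $\partial=\mathrm d/\mathrm dt$, $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$, and $\mathbf e_i$ is the $i$-th unit vector. The letter $c$ denotes positive constants that may change from line to line. Discontinuous differential equations have Filippov solutions.

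## 2 Problem Statement

The plant is
$$
\dot x=Ax+Bu+Ew+\eta_x,\qquad y=Cx+Dw+\eta_y,\qquad z=Hx+Ju+Gw,\tag{1}
$$
with control $u$, unknown input $w$, noise $\eta=(\eta_x,\eta_y)$, measurement $y$ and regulated output $z$. The dimensions are arbitrary. The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\|w\|\le1$. Smooth disturbances can be modeled by including a stable shaping filter in the plant.

Fix $F$ and $L$ such that $A+BF$ and $A-LC$ are Hurwitz, and set
$$
\dot{\tilde x}=A\tilde x+Bu+Lr,\quad\tilde x(0)=0,\qquad r=y-C\tilde x,\qquad u=F\tilde x+v.\tag{2}
$$
The error $e=x-\tilde x$ obeys
$$
\dot e=(A-LC)e+(E-LD)w+\eta_x-L\eta_y,\qquad r=Ce+Dw+\eta_y,\tag{3}
$$
so the residual $r$ does not depend on the control. The class of controllers and the objective are fixed in

**Definition 1.** A *controller* is any causal map $\mathcal K:r\mapsto v$ between signals. It is *robustly exact* if $x$ and $u$ are bounded and $\|z\|_{\rm a}=0$ for all $x(0)$, all $\|w\|\le1$ and all $\eta$ with $\|\eta\|_{\rm a}=0$.

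The form (2) is no restriction. Under any feedback $y\mapsto u$, the signals $(\tilde x,u,y)$ solve the closed loop with (1) for zero initial state, $w=0$ and $\eta=(Lr,r)$. If that loop has unique and causal solutions, then $v=u-F\tilde x$ is a causal function of $r$.

Definition 1 requires neither continuity nor time invariance nor finite memory. Bounds and convergence times may depend on the individual signals. The goal is to decide when a robustly exact controller exists and how small $z$ can be kept under persistent noise.

## 3 Preliminaries

### 3.1 Closed-Loop Transfer Matrices

Define the stable matrices
$$
\begin{aligned}
T_{21}&=C(sI-A+LC)^{-1}(E-LD)+D,& T_{12}&=(H+JF)(sI-A-BF)^{-1}B+J,\\
T_{10}&=H(sI-A+LC)^{-1}(E-LD)+G,& T_{13}&=(H+JF)(sI-A-BF)^{-1}L,
\end{aligned}
$$
and $T_{11}=T_{10}+T_{13}T_{21}$. Equations (1)–(3) give
$$
r=T_{21}w+\nu,\qquad z=T_{11}w+T_{12}v+\nu_z,\qquad \|\nu\|_{\rm a}+\|\nu_z\|_{\rm a}\le c\|\eta\|_{\rm a},\tag{4}
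$$
where $\nu$ and $\nu_z$ are the responses to $x(0)$ and $\eta$. Every signal $\nu$ occurs: take $x(0)=0$ and $\eta=(L\nu,\nu)$, which gives $\nu_z=T_{13}\nu$.

### 3.2 Zeros

The rings $\mathcal S$ and $\mathcal S_{\mathbb C}$ are principal ideal domains whose units are the functions without zeros in $\Omega$ [15]. Hence there are Smith forms
$$
T_{12}=U_1XV_1,\qquad T_{21}=U_2\Phi V_2,
$$
where $U_k,V_k$ and their inverses have entries in $\mathcal S$, and $X,\Phi$ are rectangular diagonal matrices. Let $\chi_j$ be the diagonal entry in row $j$ of $X$, and let $\varphi_i$ be the diagonal entry in column $i$ of $\Phi$. Set them to zero if the row or column has no diagonal entry. Finally, write
$$
[\tau_{ji}]=U_1^{-1}T_{11}V_2^{-1}.
$$
A simple zero at $p\in\Gamma$ is represented by
$$
\theta_\infty=\frac1{s+1},\qquad \theta_p=\frac{s-p}{s-p+1}\quad(p\in\mathrm i\mathbb R).
$$

The functions $\varphi_i$ carry the same zero structure in $\Omega$ as the special coordinate basis of $(A,E,C,D)$ used in [2]. The positive finite values of $\operatorname{ord}_\infty\varphi_i$ are the lengths of the integrator chains of subsystem (d). At a finite point, the corresponding orders are the Jordan block sizes of subsystem (a). This correspondence is not needed in the proofs.

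### 3.3 Landau's Inequality and Levant's Controller

**Proposition 1** ([18, Ch. 2, §5]). On an interval of length $h$, every function $f$ with Lipschitz $f^{(q-1)}$ satisfies
$$
\sup|f^{(j)}|\le c\left(h^{-j}\sup|f|+h^{q-j}\operatorname{ess\,sup}|f^{(q)}|\right),\qquad 0\le j<q,\tag{5}
$$
where $c$ depends only on $q$.

**Proposition 2** (Levant [16, 17]). Let $q\ge1$ and $\Delta>0$. Consider $\sigma^{(q)}=v_{\rm s}+d$ with $\|d\|\le\Delta$, where $\sigma$ is measured with noise bounded by $\varepsilon\ge0$. There is a finite-dimensional sliding mode output feedback, independent of $\varepsilon$ and with uniformly bounded $v_{\rm s}$, such that every solution satisfies
$$|\sigma^{(j)}|\le c\,\varepsilon^{(q-j)/q},\qquad 0\le j<q,$$
after a finite time.

This feedback consists of a homogeneous $q$-sliding controller and the robust exact differentiator.

## 4 The Solvability Condition

Define
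$$
\alpha=\min\left(\{1\}\cup\left\{\frac{\operatorname{ord}_p\tau_{ji}}{\operatorname{ord}_p\varphi_i}\;:\;p\in\Gamma,\ \text{all } i,j\text{ with }0<\operatorname{ord}_p\varphi_i<\infty\right\}\right).\tag{6}
$$
The main result is

**Theorem 1.** For a stabilizable and detectable plant (1), the following are equivalent.

i) A robustly exact controller exists.

ii) For all $i,j$ and all $p\in\Omega$,
$$
\operatorname{ord}_p\tau_{ji}\ge
\begin{cases}
\operatorname{ord}_p\chi_j+\operatorname{ord}_p\varphi_i,&\operatorname{Re}p>0,\\
\operatorname{ord}_p\chi_j+\min\{1,\operatorname{ord}_p\varphi_i\},&p\in\mathrm i\mathbb R,\\
\max\{\operatorname{ord}_p\chi_j,\ \min\{1,\operatorname{ord}_p\varphi_i\}\},&p=\infty.
\end{cases}\tag{7}
$$

iii) $\ker D\subseteq\ker G$, and there is a matrix $M$ over $\mathcal S$ such that

- (a) $T_{11}+T_{12}M=0$;
- (b) $M=QT_{21}$ for a rational, possibly improper, $Q$ without poles in $\operatorname{Re}s>0$;
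- (c) $\ker T_{21}(\mathrm i\omega)\subseteq\ker M(\mathrm i\omega)$ for all $\omega\in\mathbb R$.

iv) $\alpha>0$, and there is a finite-dimensional time-invariant controller, with sliding modes and locally finitely many state resets, such that
$$
\|z\|_{\rm a}\le c\left(\|\eta\|_{\rm a}^{\alpha}+\|\eta\|_{\rm a}\right),\qquad\|(x,u)\|_{\rm a}\le c\,(1+\|\eta\|_{\rm a})\tag{8}
$$
for all $x(0)$, all $\|w\|\le1$ and all bounded $\eta$.

The exponent is optimal, even among controllers that know the noise level and use unbounded control effort. This is the content of

**Theorem 2.** Let the conditions of Theorem 1 hold and let $H\ne0$. There is $c>0$ such that, for every $\varepsilon\in(0,1]$ and every controller, some $x(0)$, $\|w\|\le1$ and $\|\eta\|\le\varepsilon$ give $\|z\|_{\rm a}\ge c\,\varepsilon^\alpha$.

**Remark 1.** Condition (7) is a finite test. It forces $\tau_{ji}=0$ if $\chi_j\varphi_i=0$, and otherwise it concerns only the zeros of $\chi_j\varphi_i$. For comparison, an internally stabilizing linear time-invariant controller decouples exactly if and only if $T_{11}+T_{12}QT_{21}=0$ has a solution $Q$ over $\mathcal S$ [15]. This means that the first line of (7) holds on all of $\Omega$. The other two lines therefore describe precisely what is gained by allowing arbitrary controllers.

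The implications i) ⇒ ii) ⇒ iii) and Theorem 2 are proved in this section. Section 5 proves iii) ⇒ iv), and iv) ⇒ i) is immediate from (8).

### 4.1 Necessity

Definition 1 contains no uniformity. The first step shows that uniformity can be assumed.

**Lemma 1.** Suppose that a robustly exact controller exists. Then there are $K,\varepsilon_0>0$, a nondecreasing function $\gamma$ with $\gamma(0)=\gamma(0+)=0$, and a causal map $\mathcal K_*$ on
$$\{T_{21}w+\nu:\ \|w\|\le1,\ \|\nu\|\le\varepsilon_0\}$$
such that $\mathcal K_*(0)=0$ and, for all such $w$ and $\nu$,
$$
\|\mathcal K_*(T_{21}w+\nu)\|\le K,\qquad\|T_{11}w+T_{12}\mathcal K_*(T_{21}w+\nu)\|\le\gamma(\|\nu\|).\tag{9}
$$

The proof is given in the Appendix. The scalar case is settled in

**Lemma 2.** Let $\tau,\chi,\varphi\in\mathcal S$ with $\chi\varphi\neq0$. Suppose that a map $k$ has the properties in Lemma 1, with $(\tau,\chi,\varphi)$ in place of $(T_{11},T_{12},T_{21})$. Then $(\tau,\chi,\varphi)$ satisfies (7).

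*Proof.* Extend $k$ to complex signals by applying it separately to real and imaginary parts. This at most doubles $K$ and $\gamma$.

*Step 1: $m=-\tau/\chi$ belongs to $\mathcal S$.* Take $\nu=0$ and $w=\mathrm e^{\mathrm i\omega t}$. By (9), the control has Laplace transform $m(s)/(s-\mathrm i\omega)$, whose modulus is at most $K/\operatorname{Re}s$ for $\operatorname{Re}s>0$. Choosing $\omega=\operatorname{Im}s$ gives $|m(s)|\le K$ in the open right half-plane. Hence $m\in\mathcal S$.

It follows that $\operatorname{ord}_p\tau=\operatorname{ord}_p\chi+\operatorname{ord}_pm\ge\operatorname{ord}_p\chi$ on $\Omega$. Moreover, the signal $f=k(\varphi w+\nu)-mw$ satisfies
$$
\|f\|\le c,\qquad\|\chi f\|\le\gamma(\|\nu\|).\tag{10}
$$

*Step 2: $\varphi(\infty)=0$ implies $\tau(\infty)=0$.* Let $w=\mathrm e^{\mathrm i\omega t}$ and $\nu=-\varphi w$. Integration by parts shows that the response of a strictly proper stable system to $w$ is uniformly $O(1/\omega)$. Thus $\|\nu\|\to0$ and $\|\tau w-\tau(\infty)w\|\to0$ as $\omega\to\infty$. Since $k(0)=0$, relation (9) gives $\|\tau w\|\to0$, and so $\tau(\infty)=0$.

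*Step 3: $\operatorname{ord}_pm\ge\operatorname{ord}_p\varphi$ for $\operatorname{Re}p>0$.* Suppose that $\mu=\operatorname{ord}_pm<\operatorname{ord}_p\varphi$. On the whole real line, let $w_-(t)=c_1t^\mu\mathrm e^{pt}$ for $t<0$ and $w_-(t)=0$ for $t\geq0$, with $c_1>0$ such that $|w_-|\le1$. Differentiating the response to $\mathrm e^{st}$ with respect to $s$ shows that
$$
\varphi w_-=0,\qquad mw_-=c_1m^{(\mu)}(p)\,\mathrm e^{pt}\qquad\text{for }t<0.
$$
Let $w_\ell(t)=w_-(t-\ell)$ for $t\ge0$. Set $\nu_\ell=-\varphi w_\ell$ on $[0,\ell]$ and $\nu_\ell=0$ afterwards. The discarded tail of $w_-$ tends to zero uniformly as $\ell\to\infty$, so $\|\nu_\ell\|\to0$. The residual vanishes on $[0,\ell]$, and by causality so does the control.

Shift the corresponding signals $f$ to the left by $\ell$. By (10), they have a weak$^*$ accumulation point $f_\infty\in L^\infty(\mathbb R)$ with
$$\chi f_\infty=0\ \text{ on }\mathbb R,\qquad f_\infty(t)=-c_1m^{(\mu)}(p)\mathrm e^{pt}\ \text{ for }t<0.$$
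The two-sided Laplace transform of $f_\infty$ converges for $0<\operatorname{Re}s<\operatorname{Re}p$, and its product with $\chi$ vanishes. Hence $f_\infty=0$, which contradicts $m^{(\mu)}(p)\neq0$.

*Step 4: $\varphi(p)=0$ implies $m(p)=0$ for $p\in\mathrm i\mathbb R$.* Multiplying all signals by $\mathrm e^{-pt}$ preserves norms and causality, and shifts the transfer functions by $p$. One may therefore assume $p=0$ and work over $\mathcal S_{\mathbb C}$.

Suppose that $m(0)\ne0$. Write $\chi=\tilde\chi\,\theta_0^{\,b}$ with $\tilde\chi(0)\neq0$, and set
$$\lambda=\tilde\chi\,(s+1)^{-b-1},\qquad a_0=\lambda(0)m(0)\neq0.$$
By (10), the signal $\lambda f$ is uniformly bounded, and $\partial^{b+1}(\lambda f)=\theta_0\chi f$ is bounded by $2\gamma(\|\nu\|)$. Apply (5) with large $h$ if $b\ge1$. This gives a nondecreasing $\gamma_1$ with $\gamma_1(0)=\gamma_1(0+)=0$ and a constant $K_1$ such that the causal map $\Lambda(r)=\lambda k(r)$ satisfies
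$$
\|\Lambda(\varphi w+\nu)\|\le K_1,\qquad\big\|\partial\big(\Lambda(\varphi w+\nu)-\lambda mw\big)\big\|\le\gamma_1(\|\nu\|).\tag{11}
$$

The contradiction comes from a sequence of ramps on increasingly fast time scales. Each ramp can be read as the disturbance, while all earlier ramps are read as noise.

Let $g$ be a signal that rises linearly from $0$ to $1$ on an interval of length $\ell$ and is constant before and after it. For $T\in\mathcal S_{\mathbb C}$, the function $(T-T(0))/s$ is again in $\mathcal S_{\mathbb C}$. Hence there is a constant $c_2$ with
$$
\|\varphi g\|\le c_2/\ell,\qquad\|\lambda mg-a_0g\|\le c_2/\ell.\tag{12}
$$
Fix an integer $N>4K_1/|a_0|$. Choose $\ell_N$ such that $c_2N/\ell_N\le\varepsilon_0$ and $2c_2/\ell_N\le|a_0|/4$. Then choose $\ell_{j-1}\ge\ell_j$, successively for $j=N,\dots,2$, such that
$$
\ell_j\,\gamma_1(c_2N/\ell_{j-1})\le|a_0|/4.
$$
Let $I_1,\dots,I_N$ be consecutive intervals of these lengths, let $g_j$ be the ramp on $I_j$, and put $r=\varphi(g_1+\dots+g_N)$. Since $\|r\|\le\varepsilon_0$, relation (11) with $w=0$ gives $\|\Lambda(r)\|\le K_1$.

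Up to the end of $I_j$, the signal $r$ agrees with $\varphi g_j+\nu_j$, where $\nu_j=\varphi(g_1+\dots+g_{j-1})$. Here $\nu_1=0$ and $\|\nu_j\|\le c_2N/\ell_{j-1}$ for $j\geq2$. By causality, (11) and (12), the increment of $\Lambda(r)$ over $I_j$ differs from $a_0$ by at most $|a_0|/2$. The total increment therefore has modulus at least $N|a_0|/2>2K_1$, a contradiction.

Steps 1–4 together give (7). ∎

*Proof of i) ⇒ ii).* Take $\mathcal K_*$ from Lemma 1 and fix $i,j$.

If $\varphi_i=0$, disturbances of the form $V_2^{-1}\mathbf e_iw$ with small scalar $w$ give $r=0$ and hence $v=0$. If $\chi_j=0$, row $j$ of $U_1^{-1}T_{12}$ vanishes. In both cases, (9) with $\nu=0$ gives $\tau_{ji}=0$.

Otherwise, use the disturbances $c_1V_2^{-1}\mathbf e_iw$ and the noise signals $c_1U_2\mathbf e_i\nu$. Here $w,\nu$ are scalar, and $c_1>0$ is so small that neither map increases the norm. The residual is $c_1U_2\mathbf e_i(\varphi_iw+\nu)$. Multiplying the output in (9) by $c_1^{-1}\mathbf e_j^\top U_1^{-1}$ shows that
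$$
k(r)=c_1^{-1}\mathbf e_j^\top V_1\,\mathcal K_*(c_1U_2\mathbf e_ir)
$$
satisfies the hypothesis of Lemma 2 for $(\tau_{ji},\chi_j,\varphi_i)$. ∎

*Proof of ii) ⇒ iii).* Let $\tilde M$ have the entries $-\tau_{ji}/\chi_j$ in the rows with $\chi_j\ne0$, and zeros elsewhere. Let $\tilde Q$ have the entries $-\tau_{ji}/(\chi_j\varphi_i)$ where $\chi_j\varphi_i\ne0$, and zeros elsewhere. By (7), $\tilde M$ has entries in $\mathcal S$, $X\tilde M=-[\tau_{ji}]$, $\tilde M=\tilde Q\Phi$, and $\tilde Q$ has no poles in $\operatorname{Re}s>0$. Thus $M=V_1^{-1}\tilde MV_2$ and $Q=V_1^{-1}\tilde QU_2^{-1}$ satisfy (a) and (b).

For $p\in\Gamma$, the kernel of $T_{21}(p)$ is spanned by the vectors $V_2(p)^{-1}\mathbf e_i$ with $\varphi_i(p)=0$. The second line of (7) therefore gives (c). The third line gives $\ker D\subseteq\ker G$, because $T_{21}(\infty)=D$ and $T_{11}(\infty)=G$. ∎

### 4.2 The Lower Bound

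*Proof of Theorem 2.* Given smooth signals $e$ and $w$, set
$$
x(0)=e(0),\qquad\eta_x=\dot e-Ae-Ew,\qquad\eta_y=-Ce-Dw.
$$
Then $e$ solves (3) and $r=0$. The negated data also give $r=0$, and hence the same $v$ and $\tilde x$. The two regulated outputs differ by $2(He+Gw)$, so one of them satisfies
$$
\|z\|_{\rm a}\ge\|He+Gw\|_{\rm a}.
$$

If $\alpha=1$, take $w=0$ and $e=c_1\varepsilon\,x_1\sin t$, where $Hx_1\ne0$ and $c_1>0$ is small.

If $\alpha<1$, let $i,j,p$ attain the minimum in (6) and let $q=\operatorname{ord}_p\varphi_i$. For small $\varepsilon$, choose $\omega\ne0$ with $|\theta_p(\mathrm i\omega)|=\varepsilon^{1/q}$, and put $d=V_2(\mathrm i\omega)^{-1}\mathbf e_i$. Then
$$|d|\le c,\qquad |T_{21}(\mathrm i\omega)d|\le c\,\varepsilon,\qquad |T_{11}(\mathrm i\omega)d|\ge c^{-1}\varepsilon^\alpha.$$
Since $T_{10}=T_{11}-T_{13}T_{21}$, a lower bound of the same order holds for $T_{10}(\mathrm i\omega)d$ when $\varepsilon$ is small.

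Take $w=c_1\operatorname{Re}(d\,\mathrm e^{\mathrm i\omega t})$, and let $e$ be the periodic solution of $\dot e=(A-LC)e+(E-LD)w$. Then $\eta_x=L\eta_y$. For small $c_1$, independent of $\varepsilon$, one has $\|w\|\le1$, $\|\eta\|\le\varepsilon$ and
$$\|He+Gw\|_{\rm a}=c_1|T_{10}(\mathrm i\omega)d|.$$
This proves the claim for small $\varepsilon$. Reducing the constant extends it to $(0,1]$. ∎

## 5 Controller Design

The controller reconstructs the feedforward signal $Mw$ from the residual. Each zero on $\Gamma$ is handled by a scalar block, whose properties are stated in

**Proposition 3.** Let $p\in\Gamma$, $q\ge1$ and $\Delta,\bar\varepsilon>0$. Put $\iota_p=0$ for $p=\infty$ and $\iota_p=1$ otherwise. There is a finite-dimensional time-invariant system with input $r$ and output $\hat y$ with the following property. If $r=\theta_p^{\,q}w+\nu$ with complex scalar signals, $\|w\|\le\Delta$ and $\varepsilon=\|\nu\|_{\rm a}\le\bar\varepsilon$, then
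$$
\big\|\theta_p^{\,a-\iota_p}\big(\hat y-\theta_p^{\,\iota_p}w\big)\big\|_{\rm a}\le c\,\varepsilon^{a/q},\qquad a=\iota_p,\dots,q,\tag{13}
$$
where $0^0=1$.

A finite $p$ reduces to $p=0$ by multiplying the input by $\mathrm e^{-pt}$ and the output by $\mathrm e^{pt}$. An oscillator generates these factors. For $p\in\{0,\infty\}$, real and imaginary parts are processed separately, and scaling gives $\Delta=1$. Sections 5.1–5.3 prove the proposition in these two cases. Throughout,
$$
g=(s+1)^{-q}w,\qquad\text{so that}\qquad\|g\|\le1,\quad\|g^{(q)}\|\le2^q.
$$

### 5.1 Sliding Mode Design for Infinite Zeros

Here $r=g+\nu$. Let $\xi^{(q)}=v_{\rm s}$ and $\sigma=\xi-g$. Then $\sigma^{(q)}=v_{\rm s}-g^{(q)}$, and $\xi-r=\sigma-\nu$ is available. Generate $v_{\rm s}$ according to Proposition 2 and set $\hat y=(\partial+1)^q\xi$. This is a linear combination of $v_{\rm s}$ and the states of the chain.

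Proposition 2, applied from arbitrarily late initial times, gives $\|\sigma^{(j)}\|_{\rm a}\le c\,\varepsilon^{(q-j)/q}$ for $0\le j\le q$. The case $j=q$ is the boundedness of $v_{\rm s}$. Up to an exponentially decaying term,
$$\theta_\infty^{\,a}(\hat y-w)=(\partial+1)^{q-a}\sigma,$$
which proves (13) for $p=\infty$.

### 5.2 A Robust Exact Integrator

For $p=0$ the measurement is $r=g^{(q)}+\nu$. Plain integration drifts, but the bound $|g|\le1$ makes the drift detectable. Let $q\ge2$ and consider
$$
\dot\rho=\hat g_1,\qquad\dot{\hat g}_j=\hat g_{j+1}\quad(1\le j<q-1),\qquad\dot{\hat g}_{q-1}=r,\tag{14}
$$
with $t_0=0$ and $\rho(0)=0$. Let $t_{k+1}$ be the first time after $t_k$ at which $|\rho|$ reaches a threshold $R$. Let $\pi_k$ be the least-squares polynomial of degree less than $q$ for $\rho$ on $[t_k,t_{k+1}]$. At $t_{k+1}$, reset
$$
\hat g_j\leftarrow\hat g_j-\pi_k^{(j)}(t_{k+1})\quad(1\le j<q),\qquad\rho\leftarrow0.\tag{15}
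$$

The polynomial is determined by the clock $\ell=t-t_k$ and the $q$ moments $\int_{t_k}^t(t'-t_k)^i\rho(t')\,\mathrm dt'$, $0\le i<q$. The system is therefore finite-dimensional. These auxiliary states stay bounded if one stores $1/(1+\ell)$ and the $i$-th moment divided by $(1+\ell)^{i+1}$.

Estimating derivatives by polynomial fits is classical [19]. The role of the trigger is to select a suitable window without knowing the noise level.

**Theorem 3.** There are $R$ and $c$, depending only on $q$, with the following property. Let $g^{(q-1)}$ be locally Lipschitz, let $\|g\|\le1$, and let $r=g^{(q)}+\nu$ for any signal $\nu$. Then the reset times of (14), (15) have no finite accumulation point, and
$$
\|\hat g_j-g^{(j)}\|_{\rm a}\le c\,\|\nu\|_{\rm a}^{j/q},\qquad1\le j<q.
$$

*Proof.* Let $\Pi$ be the least-squares projection onto polynomials of degree less than $q$, on an interval of length $\ell$. By scaling to the unit interval, there is $c_0\ge1$, depending only on $q$, such that
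$$
\sup|(\Pi f)^{(j)}|\le c_0\,\ell^{-j}\sup|f|,\qquad 0\le j<q.\tag{16}
$$
Set $R=1+\mathrm e^{2c_0}$. Below, $c$ may depend on $R$, whereas $c_0$ does not.

Between $t_k$ and the next reset, define $\sigma=\rho-g+g(t_k)$. Then
$$
\sigma(t_k)=0,\qquad|\sigma|\le R+2,\qquad\sigma^{(j)}=\hat g_j-g^{(j)}\quad(1\le j<q),\qquad\sigma^{(q)}=\nu.
$$
Let $N(t)=\max_{1\le j<q}|\sigma^{(j)}(t)|^{1/j}$, and let $N_k$ be its value just after $t_k$. If $t_{k+1}$ is finite, put
$$\ell_k=t_{k+1}-t_k,\qquad \delta_k=\operatorname*{ess\,sup}_{[t_k,t_{k+1}]}|\nu|^{1/q},\qquad \bar N_k=\max\{N_k,\delta_k\}.$$

*Length of an interval.* Just before $t_{k+1}$ one has $|\sigma|\ge R-2$. Taylor's formula gives
$$R-2\le\sum_{j=1}^q\frac{(\bar N_k\ell_k)^j}{j!}\le\mathrm e^{\bar N_k\ell_k}-1,$$
and hence
$$
\bar N_k\ell_k\ge2c_0.\tag{17}
$$

*Effect of a reset.* Since $\pi_k=\Pi\sigma+\Pi g-g(t_k)$, the $j$-th error after the reset equals
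$$
(\sigma-\Pi\sigma)^{(j)}(t_{k+1})-(\Pi g)^{(j)}(t_{k+1}).
$$
The second term is bounded by $c_0\ell_k^{-j}$. The first is bounded by $c\,\delta_k^j$, for the following reasons.

- If $\delta_k\ell_k\le1$, replace $\sigma$ by its Taylor remainder of order $q$, which leaves $\sigma-\Pi\sigma$ unchanged. By (16), the term is at most $c\,\delta_k^q\ell_k^{q-j}\le c\,\delta_k^j$.
- If $\delta_k\ell_k>1$, apply (5) with $h=1/\delta_k$ to $\sigma$, and apply (16) to $\Pi\sigma$.

Taking $j$-th roots and using (17) yields
$$
N_{k+1}\le\frac{c_0}{\ell_k}+c\,\delta_k\le\frac12N_k+c\,\delta_k.\tag{18}
$$
On a bounded time interval the numbers $\delta_k$ are bounded. By (18), so are the $N_k$. By (17), the lengths $\ell_k$ are then bounded away from zero, so resets cannot accumulate.

*Error between resets.* Let $t\in[t_k,t_{k+1})$. If $(t-t_k)\bar N_k\le1$, Taylor's formula gives $N(t)\le c\bar N_k$. Otherwise, (5) on $[t-1/\bar N_k,\,t]$ gives the same bound.

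*Conclusion.* If there are infinitely many resets, then $\limsup\delta_k=\|\nu\|_{\rm a}^{1/q}$, and the claim follows from (18) and the preceding bound. If there are finitely many, then $|\sigma|\le R+2$ on a half-line. For every $h>0$, inequality (5) gives
$$\|\sigma^{(j)}\|_{\rm a}\le c\,(h^{-j}+h^{q-j}\|\nu\|_{\rm a}).$$
Taking the infimum over $h$ completes the proof. ∎

### 5.3 Design for Zeros on the Imaginary Axis

For $p=0$ and $q=1$, the output $\hat y=r$ satisfies (13). For $q\ge2$, the jumps of $\hat g$ are smoothed by a second integrator chain. Its feedback is obtained by standard homogeneous backstepping [20, 21]:
$$
\kappa_0=0,\qquad\kappa_j(d_1,\dots,d_j)=-c_j\lfloor d_j-\kappa_{j-1}\rceil^{(j+1)/j},\qquad j=1,\dots,q-1.
$$
Give $d_j$ the weight $j$. Then $\kappa_j$ is $C^1$ and homogeneous of degree $j+1$. The function
$$W_j=\sum_{i\le j}|d_i-\kappa_{i-1}|^{2q/i}$$
is $C^1$, positive definite and homogeneous of degree $2q$.

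The gains can be chosen so that $\dot W_j$ is negative definite along $\dot d_i=d_{i+1}$ for $i<j$ and $\dot d_j=\kappa_j$. This is clear for $j=1$. In general,
$$\dot W_j=\Psi_j-\frac{2q\,c_j}{j}\,|d_j-\kappa_{j-1}|^{(2q+1)/j},$$
where $\Psi_j$ is continuous, homogeneous of degree $2q+1$ and independent of $c_j$. By induction, $\Psi_j<0$ at nonzero points with $d_j=\kappa_{j-1}$. Compactness of the homogeneous unit sphere shows that a large $c_j$ suffices.

With these gains, set
$$
\dot\xi_j=\xi_{j+1}\quad(j<q-1),\qquad\dot\xi_{q-1}=r+\kappa_{q-1}(\xi-\hat g),\qquad\hat y=(\partial+1)^{q-1}\xi_1.\tag{19}
$$
The errors $d_j=\xi_j-g^{(j)}$ and $\zeta_j=g^{(j)}-\hat g_j$ satisfy
$$\dot d_j=d_{j+1}\quad(j<q-1),\qquad \dot d_{q-1}=\kappa_{q-1}(d+\zeta)+\nu.$$
Write $[d]=\max_j|d_j|^{1/j}$. By homogeneity and compactness, there is $c_*>0$ such that
$$
\max\{[\zeta],|\nu|^{1/q}\}\le c_*[d]\quad\Longrightarrow\quad\dot W_{q-1}\le-c_*[d]^{2q+1}.
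$$
This excludes finite escape times. Together with Theorem 3, it gives $\limsup_{t\to\infty}[d]\le c\,\varepsilon^{1/q}$. Using also the equation for $\dot d_{q-1}$, one obtains
$$
\|\partial^{j-1}d_1\|_{\rm a}\le c\,\varepsilon^{j/q},\qquad j=1,\dots,q.
$$
Now $\theta_0w=(\partial+1)^{q-1}\dot g$. Up to an exponentially decaying term, therefore,
$$\theta_0^{\,a-1}(\hat y-\theta_0w)=\partial^{a-1}(\partial+1)^{q-a}d_1.$$
This gives (13) and completes the proof of Proposition 3. ∎

### 5.4 The Overall Controller

*Proof of iii) ⇒ iv).* Let $m_i$ be column $i$ of $MV_2^{-1}$, and let $\tau_i=-T_{12}m_i$. By (a), $\tau_i$ is column $i$ of $T_{11}V_2^{-1}$, so $\operatorname{ord}_p\tau_i=\min_j\operatorname{ord}_p\tau_{ji}$. With $\tilde w=V_2w$, $\tilde r=U_2^{-1}r$ and $\tilde\nu=U_2^{-1}\nu$, one has
$$
Mw=\sum_im_i\tilde w_i,\qquad\tilde r_i=\varphi_i\tilde w_i+\tilde\nu_i\quad\text{whenever }\varphi_i\ne0.
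$$
By (b), $m_i=0$ if $\varphi_i=0$, and otherwise $m_i/\varphi_i$ has no poles in $\operatorname{Re}s>0$. By (c), $m_i$ and $\tau_i$ vanish at each zero of $\varphi_i$ on the imaginary axis. Since $\ker D\subseteq\ker G$, also $\tau_i(\infty)=0$ whenever $\varphi_i(\infty)=0$. In particular, $\alpha>0$.

*Splitting a channel.* Fix $i$ with $\varphi_i\ne0$. The dependence of the following objects on $i$ is suppressed. Let $Z$ consist of $\infty$ and the zeros of $\varphi_i$ on the imaginary axis, and let $q_p=\operatorname{ord}_p\varphi_i$. Write
$$
\varphi_i=\beta\prod_{p\in Z}\theta_p^{\,q_p},\qquad\psi_p=\prod_{p'\in Z\setminus\{p\}}\theta_{p'}^{\,q_{p'}}.
$$
The factor $\beta\in\mathcal S_{\mathbb C}$ has no zeros on $\Gamma$. Hence $m_i/(\beta\theta_p^{\,\iota_p})$ has entries in $\mathcal S_{\mathbb C}$. The functions $\psi_p$ have no common zero in $\Omega$, so there are $b_p\in\mathcal S_{\mathbb C}$ with $\sum_pb_p\psi_p=1$.

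The signals $w_p=\psi_p\beta\tilde w_i$ have known bounds and satisfy
$$
\tilde r_i=\theta_p^{\,q_p}w_p+\tilde\nu_i,\qquad m_i\tilde w_i=\sum_{p\in Z}\frac{b_pm_i}{\beta}\,w_p.
$$

*The control law.* For each $p\in Z$, feed $\tilde r_i$ into the block of Proposition 3, with $\bar\varepsilon$ large enough to cover $\|\eta\|_{\rm a}\le1$. Denote the output by $\hat y_p$. If $q_\infty=0$, take $\hat y_\infty=\tilde r_i$. Set
$$
v=\operatorname{Re}\sum_{i:\,\varphi_i\ne0}\ \sum_{p\in Z}\frac{b_pm_i}{\beta\,\theta_p^{\,\iota_p}}\,\hat y_p.\tag{20}
$$

*Small noise.* Let $\|\eta\|_{\rm a}\le1$. By (a),
$$
T_{11}w+T_{12}v=T_{12}(v-Mw)=-\operatorname{Re}\sum_{i,p}\frac{b_p\tau_i}{\beta\,\theta_p^{\,\iota_p}}\big(\hat y_p-\theta_p^{\,\iota_p}w_p\big).
$$
A term with $q_p=0$ has asymptotic norm at most $c\|\eta\|_{\rm a}$. For any other term, let $a=\min\{\operatorname{ord}_p\tau_i,\,q_p\}\ge1$. Then $b_p\tau_i/(\beta\theta_p^{\,a})$ has entries in $\mathcal S_{\mathbb C}$. By (13), the asymptotic norm of the term is at most
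$$c\|\eta\|_{\rm a}^{a/q_p}\le c\|\eta\|_{\rm a}^\alpha.$$
With (4), this proves the first estimate in (8) for $\|\eta\|_{\rm a}\le1$.

*Arbitrary noise.* For $\|\eta\|_{\rm a}\le1$, the norms $\|\hat y_p\|_{\rm a}$ are bounded by a fixed constant, by (13) with $a=\iota_p$. Saturate the real and imaginary parts of each $\hat y_p$ at a higher level before using them in (20). For $\|\eta\|_{\rm a}\le1$ the saturation is eventually inactive, so the preceding estimate is unchanged.

The signal $v$ is now bounded by a constant independent of $r$. Stability of $A+BF$ and $A-LC$ gives $\|(x,u,z)\|_{\rm a}\le c(1+\|\eta\|_{\rm a})$, which proves the rest of (8). ∎

**Remark 2.** The estimates hold for every Filippov solution of the sliding mode blocks. If these solutions are not unique, a single causal map as in Definition 1 is obtained by well-ordering the inputs. For each input, one continues the solutions already chosen for inputs that share an initial segment with it.

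### 5.5 Model Uncertainty and Unknown Input Observers

**Corollary 1.** Let the conditions of Theorem 1 hold. Apply the controller of Section 5.4 to a plant of the form (1) whose matrices differ from the nominal ones by at most $\delta$. For sufficiently small $\delta$, $\|w\|\le1$ and $\|\eta\|_{\rm a}\le1$, every closed-loop solution has bounded $x$ and $u$ and satisfies
$$\|z\|_{\rm a}\le c\,(\delta+\|\eta\|_{\rm a})^\alpha.$$

*Proof.* The linear system with state $(x,\tilde x)$ remains uniformly exponentially stable for small $\delta$, and $v$ is bounded by a fixed constant. Hence $\|(x,u)\|_{\rm a}\le c$. The mismatch terms in the three equations (1) then have asymptotic norm at most $c\delta$. Absorb those of the first two equations into $\eta$ and apply (8). ∎

For the estimation problem, let $u=0$ and assume only that $(A,C)$ is detectable. A causal estimator of $Hx+Gw$ is called robustly exact if its error has asymptotic norm zero for all $x(0)$, all $\|w\|\le1$ and all $\|\eta\|_{\rm a}=0$. Denote the Rosenbrock matrix by
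$$
P(s)=\begin{bmatrix}sI-A&-E\\C&D\end{bmatrix}.
$$

**Corollary 2.** A robustly exact estimator of $Hx+Gw$ exists if and only if

- $\ker D\subseteq\ker G$;
- $[H\ \ G]=YP$ for a rational $Y$ without poles in $\operatorname{Re}s>0$; and
- $\ker P(\mathrm i\omega)\subseteq\ker[H\ \ G]$ for all $\omega\in\mathbb R$.

The estimator can then be chosen finite-dimensional.

*Proof.* With $u=0$ in the equation for $\tilde x$, the signals $y$ and $r$ determine each other causally. Write the estimate as $H\tilde x-v$. Its error has the form (4) with $T_{11}=T_{10}$ and $T_{12}=I$, and $v$ is bounded whenever the error vanishes asymptotically. Only these facts enter the arguments above. The criterion is therefore condition iii) with $M=-T_{10}$.

Multiply $P$ from the left by $\begin{bmatrix}I&L\\0&I\end{bmatrix}$. Multiply both $P$ and $[H\ \ G]$ from the right by $\begin{bmatrix}I&(sI-A+LC)^{-1}(E-LD)\\0&I\end{bmatrix}$. The results are
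$$\begin{bmatrix}sI-A+LC&0\\C&T_{21}\end{bmatrix}\qquad\text{and}\qquad[H\ \ T_{10}].$$
Both multipliers and $sI-A+LC$ are invertible at every finite point of $\Omega$. Hence (b) and (c) are equivalent to the stated conditions. ∎

For $H=I$, $G=0$ and $[E^\top\ D^\top]^\top$ of full column rank, these conditions reduce to strong detectability, in agreement with [2]. For functionals they are strictly weaker than strong functional detectability in the sense of [3], as Example 1 shows.

## 6 Examples

Both examples have a Hurwitz matrix $A$, so $F=0$ and $L=0$ are used.

**Example 1 (velocity matching with an accelerometer).** A base moves according to $\ddot g+2\dot g+g=w$, and only its acceleration $y=\ddot g$ is measured. A stage with velocity $x_3$, where $\dot x_3=-x_3+u$, has to match the velocity of the base. Thus $z=x_3-\dot g$ and
$$
T_{21}=\frac{s^2}{(s+1)^2},\qquad T_{12}=\frac1{s+1},\qquad T_{11}=-\frac{s}{(s+1)^2}.
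$$
Exact linear decoupling would require $Q=(s+1)/s$, which is not stable. The trajectory $g=t$ has $y=0$ and $\dot g=1$. Hence neither the velocity nor the required control $\dot g+\ddot g$ is strongly detectable.

Nevertheless, $M=s/(s+1)$ satisfies condition iii). The block (14), (15), (19) with $q=2$ gives the explicit law
$$
\dot\xi=y-\lfloor\xi-\hat g_1\rceil^2,\qquad u=\xi+\dot\xi.
$$
Here $\hat g_1$ integrates $y$ and is corrected by the slope of a straight-line fit whenever $|\rho|$ reaches $R$. This controller is robustly exact. Its asymptotic error is $O(\sqrt\varepsilon)$ for noise levels $\varepsilon\le1$, and by Theorem 2 no controller has a better exponent.

**Example 2 (zeros at the origin and at infinity behave differently).** For $p\in\{0,\infty\}$, consider a stable realization of
$$
y=\theta_pw,\qquad z=\theta_p(u-w).
$$
In both cases the stable linear controller $u=(\theta_p+\delta)^{-1}y$ with $\delta>0$ has peak gain at most $2$ from $w$ to $u$, and at most $2\delta$ from $w$ to $z$. Both plants can thus be almost decoupled with uniformly bounded effort. In both cases $M=1$.

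For $p=\infty$, Theorem 1 gives a robustly exact controller with $\alpha=1$.

For $p=0$, the law $u=y+\int_0^t y$ keeps all signals bounded and gives $z\to0$ in the absence of noise, because $u-w$ is constant. However, $T_{21}(0)=0$ and $M(0)=1$, so condition (c) fails. For every causal controller there is an admissible disturbance and an asymptotically vanishing sensor noise for which either the control is unbounded or $z$ does not tend to zero.

## 7 Discussion and Outlook

For stabilizable and detectable linear time-invariant plants with a known disturbance bound, condition (7) decides whether any deterministic causal controller is robustly exact. When one exists, linear filters, saturations, Levant's sliding mode controller and the smoothed exact integrator suffice. The resulting controller needs no knowledge of the noise level and attains the optimal exponent (6) whenever $H\neq0$.

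The results have three limitations. First, convergence is asymptotic, and the constants in (8) and Theorem 2 are not claimed to match. Second, Definition 1 allows noise in the state equation. For Hurwitz $A$ one may take $L=0$, so that the necessity proof uses sensor noise only. For other plants, the problem with sensor noise alone is not settled here. Third, no attempt is made to minimize the controller order.

Natural next questions are whether the resets can be replaced by a continuous flow, and whether the sharp constants known for differentiators [4] have a closed-loop counterpart.

## Appendix A: Proof of Lemma 1

The proof combines a gliding hump argument with a weak$^*$ limit.

Let $\mathcal K$ be robustly exact. Take $x(0)=0$ and $\eta=(L\nu,\nu)$, and write
$$v=\mathcal K(T_{21}w+\nu),\qquad z_0=T_{11}w+T_{12}v.$$
If $\|w\|\le1$ and $\|\nu\|_{\rm a}=0$, then $\|z_0\|_{\rm a}=0$ by (4). Moreover, $v=u-F(x-e)$ is bounded.

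A *history* is a pair $(w,\nu)$ on a finite interval starting at zero, with $|w|\le1$. An *$\varepsilon$-continuation* extends it to a longer, possibly infinite, interval with $|w|\le1$ and $|\nu|\le\varepsilon$ on the added part. By causality, a history determines $v$ and $z_0$ on its interval.

**Claim A.** There are a history $\mathfrak h_0$ and $K,\varepsilon_0>0$ such that $|v|\le K$ along every $\varepsilon_0$-continuation of $\mathfrak h_0$.

Suppose not. Starting from any history, choose successively for $k=1,2,\dots$ a finite $(1/k)$-continuation that adds at least one time unit and on which $\operatorname{ess\,sup}|v|>k$. The union has $\|\nu\|_{\rm a}=0$ and unbounded $v$, a contradiction.

**Claim B.** Given a history $\mathfrak h$ and $\varepsilon,\delta>0$, there are a finite $\varepsilon$-continuation $\mathfrak h'$ and $\varepsilon'\in(0,\varepsilon]$ such that $|z_0|\le\delta$ after the end of $\mathfrak h'$ along every $\varepsilon'$-continuation of $\mathfrak h'$.

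Suppose not. Choose successive finite $(\varepsilon/k)$-continuations, each adding at least one time unit, with $\operatorname{ess\,sup}|z_0|>\delta$ on the added part. The union has $\|\nu\|_{\rm a}=0$ and $\|z_0\|_{\rm a}\ge\delta$, a contradiction.

Starting from $(\mathfrak h_0,\varepsilon_0)$, apply Claim B repeatedly with $\delta=1/j$. This gives histories $\mathfrak h_j$ of lengths $\ell_j$ and positive numbers $\varepsilon_0\ge\varepsilon_1\ge\cdots$. For $k\ge j$, every $\varepsilon_j$-continuation of $\mathfrak h_k$ is also an $\varepsilon_j$-continuation of $\mathfrak h_j$.

Let $(w^k,\nu^k)$ be $\mathfrak h_k$ extended by zero, and put $r^k=T_{21}w^k+\nu^k$ and $t_k=\ell_k+k$. For $r=T_{21}w+\nu$ with $\|w\|\le1$ and $\|\nu\|\le\varepsilon_0$, define the function on $\mathbb R$
$$
v_k(r)=\mathcal K\big(r^k+r(\cdot-t_k)\big)(\cdot+t_k).
$$
The argument of $\mathcal K$ is the residual of a $\|\nu\|$-continuation of $\mathfrak h_k$. Hence $|v_k(r)|\le K$. If $\|\nu\|\le\varepsilon_j$ and $k\ge j\ge1$, then also
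$$
\big|T_{11}w+T_{12}v_k(r)+(T_{11}w^k)(\cdot+t_k)\big|\le1/j\qquad\text{on }[-k,\infty).\tag{21}
$$
The last term on the left is uniformly bounded. It tends to zero locally uniformly, because $w^k$ vanishes after $t_k-k$.

Fix a free ultrafilter on $\mathbb N$, and let $v_\infty(r)$ be the weak$^*$ limit of $v_k(r)$ along it in $L^\infty(\mathbb R)$. This limit depends only on $r$. The map $v_\infty$ is causal and bounded by $K$. Stable convolution operators are weak$^*$ continuous, so (21) gives
$$
|T_{11}w+T_{12}v_\infty(r)|\le1/j\quad\text{on }\mathbb R\qquad\text{whenever }\|\nu\|\le\varepsilon_j.
$$

Finally, set
$$\mathcal K_*(r)=\tfrac12\big(v_\infty(r)-v_\infty(-r)\big).$$
Then $\mathcal K_*(0)=0$, and causality shows that $\mathcal K_*(r)$ vanishes for $t<0$. Both bounds carry over, since $(-w,-\nu)$ is admissible together with $(w,\nu)$.

Let $\gamma(\varepsilon)$ be the supremum of the second norm in (9) over $\|w\|\le1$ and $\|\nu\|\le\varepsilon$. It is finite and nondecreasing on $[0,\varepsilon_0]$, and $\gamma(\varepsilon_j)\le1/j$ for all $j\geq1$. Hence $\gamma(0)=\gamma(0+)=0$. ∎
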